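# How Much Detachment Does Error Feedback Need? A Sharp Threshold for Random Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a fraction $\delta$ of the gradient is communicated, error feedback needs a learning rate of order $\delta/L$ on $L$-smooth objectives. Detached error feedback (DEF) evaluates each gradient after subtracting a fraction $\lambda$ of the local error from the model. We ask how large $\lambda$ must be to free the learning rate from the compression. For convex objectives and the class of shared random sparsifiers, the answer is exactly $2\sqrt2-2\approx0.828$. Above this value, DEF tolerates the learning rate $1/L$ for every $\delta$, without a bound on the gradient. Below it, any learning rate above $O(\delta/L)$ can cause exponential blow-up, even with exact gradients and strong convexity. The worst-case noiseless error of tuned DEF therefore jumps from order $1/(\delta T)$ to order $1/T$ at the threshold. We also find the exact threshold for damped sparsifiers, and the order of the largest safe learning rate for non-convex objectives.

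## 1 Introduction

Random sparsification with a shared seed is among the cheapest ways to reduce communication in distributed training. All workers send the same coordinates, so their messages can be summed by ring-allreduce. The unsent coordinates wait in a local error for about $1/\delta$ iterations. This wait acts as a delay, and it reduces the admissible learning rate of error feedback (EF) from $1/L$ to $\delta/L$ (Stich & Karimireddy, 2020).

Xu & Huang (2022) proposed DEF for random block-wise gradient sparsification (RBGS). Its coefficient $\lambda$ interpolates between EF ($\lambda=0$) and partial model averaging ($\lambda=1$). Their bound allows a learning rate $\eta\le1/(4L)$, but contains a term of order $\eta^2L^2(1-\lambda)^2M^2/\delta^2$, where $M$ bounds the gradient. It thus pays for the delay at every $\lambda<1$. Is this payment necessary, or does a partial detachment already remove it?

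Our contributions are as follows.

- For convex objectives, we prove that every $\lambda>2\sqrt2-2$ allows $\eta=1/L$ at every compression ratio. The result covers RBGS, random-$\mathcal K$, gradient noise and any number of workers.
- We prove that this constant is optimal over shared random sparsifiers. The counterexample turns the compression error into a supercritical branching process.
- We extend both results to messages damped by a factor $\nu$, for which the threshold is $2\sqrt\nu/(\sqrt2+\sqrt\nu)$. Enough damping therefore makes any $\lambda>0$ safe.
- For non-convex objectives with exact gradients and $\lambda\ge1/2$, we show that the cost of compression sets in at $\eta L\asymp\delta/(1-\lambda)^2$. No fixed $\lambda<1$ removes it.

## 2 Related Works

We minimize $F(\theta)=\mathbb E_\xi f(\theta;\xi)$ over $\mathbb R^d$ with $K$ workers. Norms are Euclidean, $F^*=\inf F$, and $\bar\lambda=1-\lambda$.

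**Error Feedback.** Starting from $e_{k,0}=0$, DEF with linear compressors $\mathcal C_t$ computes

$$
\begin{aligned}
z_{k,t}&=x_t-\lambda e_{k,t}, & g_{k,t}&=\nabla f(z_{k,t};\xi_{k,t}), & p_{k,t}&=e_{k,t}+\eta g_{k,t},\\
e_{k,t+1}&=p_{k,t}-\mathcal C_tp_{k,t}, & x_{t+1}&=x_t-\mathcal C_tp_t .
\end{aligned}\tag{1}
$$

Omitting $k$ denotes the average over workers. DEF returns $y_T=x_T-e_T$, and DEF-A returns $x_T$. Note that $y_{t+1}=y_t-\eta g_t$. For EF on convex objectives, Stich & Karimireddy (2020) obtain the noiseless rate $O(LD^2/(\delta T))$, where $D$ is the initial distance to a minimizer. Berg Thomsen et al. (2025; 2026) give tight analyses of error feedback algorithms with contractive compressors.

**Local Updates.** With a sparsifier, (1) is local SGD with inner learning rate $\lambda\eta$ and outer learning rate $1/\lambda$, in which different coordinates synchronize at different times. Such partial synchronization appears in Xie et al. (2020), Douillard et al. (2025) and Maziane et al. (2026).

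The closest convex guarantee we know is Theorem 1 of Khaled et al. (2025), for full synchronization every $1/\delta$ steps. In our notation it requires $\eta L(\lambda+\bar\lambda/\delta)\le1/4$, which means $\eta=O(\delta/L)$ for every fixed $\lambda<1$. Agarwala (2026) and Sharma et al. (2026) study outer optimizers through linear second-moment recursions.

**Proof Techniques.** Comparing an iterate with an exponential average of its past is the idea behind Zames–Falb multipliers (Zames & Falb, 1968; Lessard et al., 2016). Our bound on worker disagreement follows Woodworth et al. (2020). That a convex gradient flow can rotate a vector with little loss of length is due to Baillon (1978), and our planar function is a variant of that example. Goujaud et al. (2023) show a different gap between quadratic and convex objectives, for the heavy-ball method.

## 3 Detachment under Random Sparsification

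### 3.1 Motivation

The following heuristic explains the threshold. Split a masked vector as $\Pi p=\delta p+(\Pi-\delta I)p$. The first part is the compressor that Xu & Huang use to represent iterate averaging. The second is a random kick, which shifts $x$ and $e$ by the same vector and has energy about $\delta\|p\|^2$.

A kick of size $1$ moves the query point $z=x-\lambda e$ from $0$ to $\bar\lambda$. If $\eta L\gg\delta$, the objective reacts before $x$ moves again. A convex function can carry $z$ around a half circle to $-\bar\lambda$ and then release it. The error $(x-z)/\lambda$ is now $(2-\lambda)/\lambda$. As it decays, it generates new kicks of total energy

$$
\delta\sum_{t\ge0}(1-\delta)^{2t}\Big(\frac{2-\lambda}{\lambda}\Big)^2\approx\frac12\Big(\frac{2-\lambda}{\lambda}\Big)^2 .
$$

This exceeds $1$ exactly when $\lambda<2\sqrt2-2$. We prove that one fixed convex function can treat successive kicks in this way, and that no convex function can do worse.

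### 3.2 Algorithm

**Assumption 3.1** (Shared Random Sparsifier). We have $\mathcal C_t=\nu\Pi_t$ with $\nu\in(0,1]$. The $\Pi_t$ are i.i.d. diagonal $0/1$ matrices, shared by the workers and independent of the samples, with $\mathbb E\Pi_t=\delta I$.

Ordinary sparsification is $\nu=1$. Damping by $\nu<1$ does not change the message size.

**Assumption 3.2** (Smoothness and Variance). The gradient of $F$ is $L$-Lipschitz. The samples are independent, and $\mathbb E\|\nabla f(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$ for all $\theta$.

**Output.** For convex objectives we return

$$
\bar v_T=\frac1T\sum_{t<T}v_t,\qquad v_t=x_t-\lambda p_t=z_t-\lambda\eta g_t .
$$

This needs local running sums and one final allreduce.

**Codebooks.** A *codebook* is a list of $m$ blocks of coordinates such that each coordinate lies in exactly $\delta m$ blocks. Sending one uniformly random block per iteration satisfies Assumption 3.1. RBGS is the codebook of cyclic intervals of length $\delta d$.

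The *pattern* of a coordinate is the set of blocks containing it. We call a codebook *rich* if every $\delta m$-subset of $[m]$ is the pattern of at least $(m+2)2^m$ coordinates. For fixed $m$, a uniformly random codebook is rich with probability tending to one as $d\to\infty$.

## 4 Theoretical Analysis

All proofs are in the Appendix. Define

$$
\lambda_c(\nu)=\frac{2\sqrt\nu}{\sqrt2+\sqrt\nu},\qquad
\kappa=\frac{2\lambda^2-\nu(2-\lambda)^2}{\lambda(2-\lambda)(2-\nu)}\quad(\lambda>0).
$$

Then $\lambda_c(1)=2\sqrt2-2$, and $\kappa>0$ if and only if $\lambda>\lambda_c(\nu)$.

### 4.1 Convergence above the Threshold

**Theorem 4.1** (Convergence of DEF, Appendix A). *Let Assumptions 3.1 and 3.2 hold. Let $F$ be convex with a minimizer $\theta^*$, and let $\|x_0-\theta^*\|\le D$. If $\lambda_c(\nu)<\lambda\le1$ and $\lambda\eta L\le1$, then*

$$
\mathbb EF(\bar v_T)-F^*\le\frac1\kappa\Big[\frac{D^2}{\lambda\eta T}+\frac{2\lambda\eta\sigma^2}{K}+\frac{\lambda^2\eta^2L\sigma^2}{\nu\delta}\Big].
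$$

*Remark 4.2.* For fixed $\lambda$ and $\nu$, tuning $\eta$ gives

$$
O\Big(\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{KT}}+\Big(\frac{L\sigma^2D^4}{\delta T^2}\Big)^{1/3}\Big).
$$

This is the rate of local SGD with period $1/\delta$ and outer learning rate $1$ (Woodworth et al., 2020). For $\nu=1$, the theorem extends it to partial synchronization with any outer learning rate in $[1,(1+\sqrt2)/2)$. For example, $\lambda=0.9$ gives $\kappa>0.41$.

*Remark 4.3.* The condition on $\lambda$ can be written as $\nu<2\lambda^2/(2-\lambda)^2$. The default $\lambda=0.3$ of Xu & Huang satisfies it when $\nu\le0.06$.

### 4.2 Blow-up below the Threshold

**Theorem 4.4** (Blow-up of DEF, Appendix B). *Let $0\le\lambda<\lambda_c(\nu)$. There are $c,C>0$, depending only on $\lambda$ and $\nu$, with the following property. Let $1/\delta\ge C$ be an integer, let $T\ge C/\delta$, and take any rich codebook with $m$ sufficiently large in terms of $\lambda,\nu,\delta,T$.*

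*For every $\eta\ge C\delta/L$ and $D>0$, there are an $L$-smooth strongly convex $F$ with condition number at most $C$ and a point $x_0$ with $\|x_0-\theta^*\|=D$ such that, with exact gradients and with probability at least $0.99$,*

$$
\|\hat\theta-\theta^*\|^2\ge cD^2\exp(c\delta T),\qquad F(\hat\theta)-F^*\ge\frac{c\delta D^2}{\eta}\exp(c\delta T)
$$

*for each output $\hat\theta\in\{x_T,y_T,\bar v_T\}$.*

Fix $\lambda,\nu,\delta$ and let $\sigma=0$. Take the supremum of $\mathbb EF(\bar v_T)-F^*$ over all dimensions, all sparsifiers in Assumption 3.1, and all convex $L$-smooth problems with $\|x_0-\theta^*\|\le D$. Let $\mathcal E_T$ be the infimum of this quantity over $\eta\in(0,1/L]$.

**Corollary 4.5** (Phase Transition, Appendix B.3). *With constants depending only on $\lambda$ and $\nu$, for every integer $1/\delta\ge C$ and every $T\ge C\delta^{-1}\log(1/\delta)$,*

$$
\mathcal E_T=\begin{cases}\Theta\big(LD^2/T\big),&\lambda_c(\nu)<\lambda\le1,\\[2pt]
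\Theta\big(LD^2/(\delta T)\big),&0\le\lambda<\lambda_c(\nu).\end{cases}
$$

*Remark 4.6.* Theorem 4.4 uses a very large dimension that depends on $T$. It rules out dimension-free guarantees under Assumption 3.1, but does not predict divergence on a given network.

*Remark 4.7.* A particular sparsifier may tolerate a smaller $\lambda$ than the worst one. However, for $\lambda<\nu/2$, small $\delta$ and $\eta\ge C\delta/L$, a scalar quadratic is mean-square unstable under every sparsifier (Appendix B.4). For undamped contiguous blocks, our results therefore give sufficiency above $2\sqrt2-2$ and failure below $1/2$. They leave the interval in between open.

### 4.3 Extension to Non-convex Objectives

**Theorem 4.8** (Non-convex Learning Rate, Appendix C). *Let Assumptions 3.1 and 3.2 hold with $\nu=1$ and $\sigma=0$, and let $1/2\le\lambda<1$.*

*(1) If $\eta L\le\frac1{16}\min\{1,\delta/\bar\lambda^2\}$, then*

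$$
\sum_{t<T}\mathbb E\|\nabla F(z_t)\|^2\le\frac{10\,(F(x_0)-F^*)}{\eta}.
$$

*(2) Let $1/\delta\ge2$ be an integer, $T\ge2/\delta$, and $\eta L\ge840\,\delta/\bar\lambda^2$. For every rich codebook with $m$ sufficiently large, there are an $L$-smooth $F\ge0$ and a non-optimal $x_0$ such that, with probability at least $0.99$,*

$$
\sum_{t<T}\|\nabla F(z_t)\|^2\ge8^{\delta T/2-3}\cdot\frac{F(x_0)-F^*}{\eta}.
$$

*Remark 4.9.* Without convexity, a learning rate of order $1/L$ thus requires $1-\lambda=O(\sqrt\delta)$. With convexity, $1-\lambda\le0.17$ suffices for every $\delta$.

## 5 Conclusion

We determined how much detachment frees the learning rate of error feedback from random sparsification. On convex objectives the answer is the constant $2\sqrt2-2$, and damping lowers it along an explicit curve. On non-convex objectives the detachment must become complete as $\delta\to0$. The rate at $\lambda=\lambda_c$ and the exact threshold for contiguous blocks remain open.

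## A Proof of Convergence of DEF (Theorem 4.1)

Throughout the Appendix, $\epsilon=\nu\delta$. For a fixed vector $p$,

$$
\mathbb E\,\mathcal C_tp=\epsilon p,\qquad\mathbb E\|\mathcal C_tp\|^2=\nu\epsilon\|p\|^2,\qquad\mathbb E\|p-\mathcal C_tp\|^2\le(1-\epsilon)\|p\|^2.\tag{2}
$$

Put $\beta=\lambda\eta$ and $\mathcal N=2\beta^2\sigma^2/K+\beta^3L\sigma^2/\epsilon$. An iteration consists of a gradient step $z_t\mapsto v_t$, which leaves $x_t$ fixed, and a compression step

$$
z_{t+1}=v_t-\bar\lambda\,\mathcal C_tp_t,\qquad x_{t+1}=x_t-\mathcal C_tp_t .
$$

### A.1 Lemmas

**Lemma A.1.** *If $w$ is determined before the samples of iteration $t$ are drawn, then*

$$
\mathbb E\|v_t-w\|^2\le\mathbb E\|z_t-w\|^2-2\beta\,\mathbb E[F(v_t)-F(w)]+\mathcal N .
$$

*Proof.* Let

$$
W_t=\frac1K\sum_k\|z_{k,t}-z_t\|^2=\frac1{2K^2}\sum_{k,k'}\|z_{k,t}-z_{k',t}\|^2,\qquad v_{k,t}=z_{k,t}-\beta g_{k,t}.
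$$

By (1), $z_{k,t+1}-z_{k',t+1}=(I-\mathcal C_t)(v_{k,t}-v_{k',t})$. The map $I-\beta\nabla F$ is nonexpansive and the noises are independent. So (2) gives $\mathbb EW_{t+1}\le(1-\epsilon)(\mathbb EW_t+\beta^2\sigma^2)$, and hence $\mathbb EW_t\le\beta^2\sigma^2/\epsilon$.

Next,

$$
\|v_t-w\|^2=\|z_t-w\|^2-2\beta\langle g_t,v_t-w\rangle-\|v_t-z_t\|^2 .
$$

Let $\bar g_t=\frac1K\sum_k\nabla F(z_{k,t})$. Convexity and smoothness at each $z_{k,t}$ give

$$
\langle\bar g_t,v_t-w\rangle\ge F(v_t)-F(w)-\frac L2\big(\|v_t-z_t\|^2+W_t\big).
$$

Also, $\mathbb E\langle g_t-\bar g_t,v_t-w\rangle=-\beta\,\mathbb E\|g_t-\bar g_t\|^2\ge-\beta\sigma^2/K$. Combine these bounds and use $\beta L\le1$. ∎

**Lemma A.2.** *Let $\alpha=2\epsilon/(\lambda+2\epsilon)$ and $w'=w+\alpha(v_t-w)$, where $w$ is determined before $\Pi_t$ is drawn. With expectation over $\Pi_t$ only,*

$$
\begin{aligned}
&\mathbb E\big[\|z_{t+1}-w'\|^2+\bar\lambda\|x_{t+1}-w'\|^2\big]\\
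&\qquad\le\|v_t-w\|^2+\bar\lambda\|x_t-w\|^2-\kappa\epsilon\lambda\bar\lambda(2-\nu)\|p_t\|^2,
\end{aligned}\tag{3}
$$

$$
\begin{aligned}
&\mathbb E\big[\|z_{t+1}-w\|^2-\bar\lambda\|x_{t+1}-w\|^2\big]\\
&\qquad=\|v_t-w\|^2-\bar\lambda\|x_t-w\|^2+\epsilon\lambda\bar\lambda(2-\nu)\|p_t\|^2.
\end{aligned}\tag{4}
$$

*Proof.* Write $s=v_t-w$ and $p=p_t$, so that $x_t-w=s+\lambda p$. For the moment let $\alpha$ and $b$ be arbitrary. We have

$$
z_{t+1}-w'=(1-\alpha)s-\bar\lambda\,\mathcal C_tp,\qquad x_{t+1}-w'=(1-\alpha)s+\lambda p-\mathcal C_tp .
$$

Expanding with (2),

$$
\begin{aligned}
&\mathbb E\big[\|z_{t+1}-w'\|^2+b\|x_{t+1}-w'\|^2\big]-\|s\|^2-b\|s+\lambda p\|^2\\
&\quad=-(1+b)\alpha(2-\alpha)\|s\|^2-2\big[(1-\alpha)\epsilon(\bar\lambda+b)+b\lambda\alpha\big]\langle s,p\rangle-\epsilon\big[b(2\lambda-\nu)-\nu\bar\lambda^2\big]\|p\|^2 .
\end{aligned}
$$

Taking $b=-\bar\lambda$ and $\alpha=0$ gives (4).

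For (3), take $b=\bar\lambda$ and the stated $\alpha$, which satisfies $\lambda\alpha=2\epsilon(1-\alpha)$. Put $\tilde s=(1-\alpha)s$. Since $2-\alpha\ge2(1-\alpha)$, the right side is at most

$$
-\epsilon\Big[\frac{4(2-\lambda)}{\lambda}\|\tilde s\|^2+8\bar\lambda\langle\tilde s,p\rangle+\bar\lambda\big(2\lambda-\nu(2-\lambda)\big)\|p\|^2\Big].
$$

The first two terms in the bracket sum to at least $-4\lambda\bar\lambda^2\|p\|^2/(2-\lambda)$. The bracket is therefore at least

$$
\frac{\bar\lambda}{2-\lambda}\big[2\lambda^2-\nu(2-\lambda)^2\big]\|p\|^2=\kappa\lambda\bar\lambda(2-\nu)\|p\|^2 .\qquad∎
$$

### A.2 Main Proof

Define a virtual sequence that starts at the minimizer:

$$
w_0=\theta^*,\qquad w_{t+1}=w_t+\alpha(v_t-w_t).
$$

By convexity,

$$
\alpha\sum_{t<T}[F(v_t)-F(w_t)]\ge F(w_T)-F(w_0)\ge0.\tag{5}
$$

Let $V_t=Q_t+\kappa P_t$, where

$$
Q_t=\|z_t-w_t\|^2+\bar\lambda\|x_t-w_t\|^2,\qquad P_t=\|z_t-\theta^*\|^2-\bar\lambda\|x_t-\theta^*\|^2 .
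$$

We first check that $V_t\ge0$. Minimizing over $w_t$ gives $Q_t\ge\frac{\bar\lambda\lambda^2}{2-\lambda}\|e_t\|^2$. From $z_t=\lambda y_t+\bar\lambda x_t$ we get $P_t=\lambda\|y_t-\theta^*\|^2-\lambda\bar\lambda\|e_t\|^2$. Finally, $(2-\lambda)^2\ge\lambda^2$ implies $\kappa\le\lambda/(2-\lambda)\le1$. Hence $V_t\ge0$, and $V_0=(1+\bar\lambda+\kappa\lambda)D^2\le2D^2$.

Add (3) with $w=w_t$ to $\kappa$ times (4) with $w=\theta^*$. The $\|p_t\|^2$ terms cancel. Lemma A.1 at the same two points then gives

$$
\mathbb EV_{t+1}\le\mathbb EV_t-2\beta\,\mathbb E[F(v_t)-F(w_t)]-2\beta\kappa\,\mathbb E[F(v_t)-F^*]+2\mathcal N .
$$

Sum over $t<T$, and use (5) and Jensen's inequality:

$$
\mathbb EF(\bar v_T)-F^*\le\frac1\kappa\Big[\frac{D^2}{\beta T}+\frac{\mathcal N}{\beta}\Big].\qquad∎
$$

## B Proof of Blow-up of DEF (Theorem 4.4)

With exact gradients all workers coincide, so we drop the index $k$.

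### B.1 Lemmas

Let $\pi$ be the product Bernoulli$(\delta)$ measure on $\{0,1\}^m$. For each $\omega\in\{0,1\}^m$, choose a $\delta m$-set $J(\omega)$ that contains, or is contained in, the support of $\omega$. By richness we can choose distinct coordinates $i(\omega,l)$ with pattern $J(\omega)$, for all $\omega$ and all $l\in\{*,0,1,\dots,m\}$.

For $A\subseteq[m]$, let $u_{A,l}\in\mathbb R^d$ have the entry

$$
\sqrt{\pi(\omega)}\prod_{j\in A}\frac{\delta-\omega_j}{\sqrt{\delta(1-\delta)}}
$$

at $i(\omega,l)$ for each $\omega$, and zeros elsewhere. These are $m+2$ copies of the biased Fourier basis, so they are orthonormal.

The *ideal mask* $\widetilde\Pi_j$ keeps $i(\omega,l)$ exactly when $\omega_j=1$. It satisfies

$$
\widetilde\Pi_ju_{A,l}=\delta\,u_{A,l}-\sqrt{\delta(1-\delta)}\;u_{A\cup\{j\},l}\qquad(j\notin A).\tag{6}
$$

To each $A$ we assign the plane with coordinates $\theta_A=(\langle\theta,u_{A,*}\rangle,\langle\theta,u_{A,|A|}\rangle)$, which we call a *particle*. Let $\theta_\perp$ be the component of $\theta$ orthogonal to all these planes. Write $[\,\cdot\,]_1$ for the first coordinate in a plane, and $\mathbf a=(1,0)$. We use

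$$
F(\theta)=\frac\epsilon\eta\Big(\sum_A\Phi_A(\theta_A)+\frac\mu2\|\theta_\perp\|^2\Big),\qquad x_0=Du_{\emptyset,*},\tag{7}
$$

where each $\Phi_A$ is $\Lambda$-smooth, $\nabla\Phi_A(0)=0$, and $0\le\mu\le\Lambda$. Then $F$ is $(\epsilon\Lambda/\eta)$-smooth.

Let $j_0,\dots,j_{T-1}$ be the sampled block indices. The *ideal run* is (1) with the masks $\widetilde\Pi_{j_t}$.

**Lemma B.1.** *Suppose the $j_t$ are distinct. In the ideal run, particle $A$ is zero at time $t$ unless $A\subseteq\{j_0,\dots,j_{t-1}\}$. Each such particle evolves by*

$$
p=e+\epsilon\nabla\Phi_A(x-\lambda e),\qquad x^+=x-\epsilon p,\qquad e^+=(1-\epsilon)p,\tag{8}
$$

*and creates the particle $A\cup\{j_t\}$, whose state at time $t+1$ is $x=e=r\mathbf a$ with amplitude $r=\nu\sqrt{\delta(1-\delta)}\,[p]_1$.*

*Proof.* Let $U_t$ be the span of the $u_{A,l}$ with $A\subseteq\{j_0,\dots,j_{t-1}\}$ and $l\in\{*,0,\dots,|A|\}$. The gradient of $F$ maps $U_t$ into itself, and $\widetilde\Pi_{j_t}U_t\subseteq U_{t+1}$ by (6). By induction, $x_t,e_t,p_t\in U_t$.

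The first term of (6) gives (8), and the second gives the new particle. Its second coordinate vanishes because $\langle p_t,u_{A,|A|+1}\rangle=0$. ∎

**Lemma B.2.** *Fix $\lambda,\nu,\delta,T,\Lambda$ and let $m\to\infty$. With probability $1-o(1)$, the $j_t$ are distinct and the true and ideal runs differ by $o(1)D$ up to time $T$.*

*Proof.* Let $\zeta_j=\pi\{\omega:\omega_j\ne\mathbf 1[j\in J(\omega)]\}$. Then

$$
\frac1m\sum_j\zeta_j=\mathbb E_\pi\Big|\frac1m\sum_j\omega_j-\delta\Big|\le m^{-1/2}.
$$

So with probability at least $1-T^2/m-Tm^{-1/4}$, the indices are distinct and every $\zeta_{j_t}\le m^{-1/4}$. We work on this event.

For any mask, one iteration of (1) fixes $0$ and is Lipschitz in $(x,e)$ with a constant independent of $m$. The ideal vector $\tilde p_t\in U_t$ is therefore a combination of at most $2^T(T+2)$ basis vectors, each with $|A|\le T$, with coefficients $O(D)$. Hence $\sum_l\tilde p_t[i(\omega,l)]^2\le C_1D^2\pi(\omega)$, where $C_1$ is independent of $m$. It follows that

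$$
\|(\Pi_t-\widetilde\Pi_{j_t})\tilde p_t\|^2\le C_1D^2m^{-1/4}.
$$

Propagating these errors through $T$ Lipschitz steps proves the claim. ∎

The recursion (8) is a consistent one-step scheme, with step $\epsilon$, for

$$
\dot x=-e,\qquad\dot e=\nabla\Phi(x-\lambda e)-e.\tag{9}
$$

The *child solution* of (9) starts at $x=e=\mathbf a$. The *root solution* starts at $x=\mathbf a$, $e=0$.

**Lemma B.3.** *If $\lambda<\lambda_c(\nu)$, there are $\tau_1>0$ and a strongly convex, positively $2$-homogeneous $\Phi:\mathbb R^2\to\mathbb R$ with Lipschitz gradient such that:*

1. *$\partial_1\Phi(\mathbf a)>0$;*
2. *the child solution has $\nu\int_0^{\tau_1}([e]_1)_+^2\,d\tau>1$;*
3. *the root solution has $[e]_1>0$ on $[\tau_1,3\tau_1]$.*

*Proof.* We will find a convex, positively $2$-homogeneous $\phi$ with Lipschitz gradient, with $\partial_1\phi\ge0$ everywhere and $\partial_1\phi(\mathbf a)=1$. We will also find $h,\tau_0>0$ such that the child solution for $h\phi$ satisfies

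$$
[e(\tau_0)]_1>\sqrt{2/\nu}.\tag{10}
$$

This suffices. Indeed, $\partial_1\phi\ge0$ gives $[\dot e]_1\ge-[e]_1$, so (10) yields property 2 for large $\tau_1$. The root solution has $[\dot e(0)]_1=h>0$, so the same inequality gives $[e]_1>0$ at all positive times. By continuous dependence on finite intervals, all three properties persist for $\Phi=h\phi+\frac\mu2\|\cdot\|^2$ with $\mu>0$ small.

*Case $\lambda=0$.* Take $\phi(z)=\frac12([z]_1)_+^2$. In the time $s=\sqrt h\,\tau$, the pair $([x]_1,[e]_1/\sqrt h)$ converges to $(\cos s,\sin s)$ on $[0,\pi/2]$ as $h\to\infty$. This gives (10).

*Case $\lambda>0$.* For a small $\gamma>0$, define

$$
n_\varphi=\frac{\exp(-\varphi\cot\gamma)}{\sin\gamma}\big(\sin(\varphi+\gamma),-\cos(\varphi+\gamma)\big),\qquad
\psi(z)=\max_{0\le\varphi\le\pi-\gamma}\langle n_\varphi,z\rangle_+,\qquad\phi=\tfrac12\psi^2 .
$$

The function $\phi$ is convex and positively $2$-homogeneous. Write $z=\rho(\cos\vartheta,\sin\vartheta)$ with $\vartheta\in(\gamma-\pi,\pi+\gamma]$. Then

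$$
\langle n_\varphi,z\rangle=\rho\exp(-\varphi\cot\gamma)\,\frac{\sin(\varphi+\gamma-\vartheta)}{\sin\gamma}.
$$

For $\vartheta\in[\pi,\pi+\gamma]$ this is never positive, so $\psi=0$. For the other $\vartheta$, it is positive on an interval of $\varphi$, where its logarithm is strictly concave with derivative $\cot(\varphi+\gamma-\vartheta)-\cot\gamma$. The unique maximizer $\varphi(\vartheta)$ is thus the point of $[0,\pi-\gamma]$ nearest to $\vartheta$.

Hence $\nabla\phi=\psi\,n_{\varphi(\vartheta)}$. This equals $\rho$ times a periodic Lipschitz function of $\vartheta$, so it is Lipschitz. The formula also shows that $\partial_1\phi\ge0$ and $\partial_1\phi(\mathbf a)=1$.

On the sector $0\le\vartheta\le\pi-\gamma$ we have $\phi=\frac12\rho^2\exp(-2\vartheta\cot\gamma)$, and the gradient flow of $\phi$ is

$$
\rho'=-\rho\exp(-2\vartheta\cot\gamma),\qquad\vartheta'=\cot\gamma\,\exp(-2\vartheta\cot\gamma).
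$$

Started at $\bar\lambda\mathbf a$, it reaches $\vartheta=\pi-\gamma$ at a finite time $s_0$. Its first coordinate is then $-\bar\lambda r_\gamma$, where $r_\gamma=\exp(-(\pi-\gamma)\tan\gamma)\cos\gamma$ tends to $1$ as $\gamma\to0$. The condition $\lambda<\lambda_c(\nu)$ means $(1+\bar\lambda)/\lambda>\sqrt{2/\nu}$. Fix $\gamma$ so that $(1+\bar\lambda r_\gamma)/\lambda>\sqrt{2/\nu}$.

In the time $s=\lambda h\tau$ and with $z=x-\lambda e$, equation (9) for $h\phi$ reads

$$
x'=-\frac{x-z}{\lambda^2h},\qquad z'=-\nabla\phi(z)-\frac{\bar\lambda(x-z)}{\lambda^2h}.
$$

As $h\to\infty$, uniformly on $[0,s_0]$, $x$ tends to $\mathbf a$ and $z$ tends to the gradient flow above. At $s_0$ we get $[e]_1\to(1+\bar\lambda r_\gamma)/\lambda$, which gives (10). ∎

### B.2 Main Proof

Use (7) with every $\Phi_A$ equal to the function $\Phi$ of Lemma B.3. Let $\mu$ and $\Lambda$ be its strong convexity and smoothness constants. Then $\theta^*=0$, the condition number of $F$ is at most $\Lambda/\mu$, and $F$ is $L$-smooth when $\eta L\ge\Lambda\delta$. Below, $c$ denotes positive constants depending only on $\lambda$ and $\nu$. We first study the ideal run with distinct indices.

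**Growth of the births.** Let $\hat p_j$ be the value of $p$ at step $j$ of (8) started at $x=e=\mathbf a$. By homogeneity, a particle of amplitude $r>0$ follows $r$ times this trajectory. Put

$$
a_j=\nu^2\delta(1-\delta)([\hat p_j]_1)_+^2,\qquad n=\lceil\tau_1/\epsilon\rceil .
$$

As $\delta\to0$, the scheme (8) converges to (9) uniformly on finite intervals. By property 2, there is a constant $R>1$ with $\sum_{j<n}a_j\ge R$ for all small $\delta$.

Let $b_t$ be the sum of $r^2$ over the particles created at time $t$ with $r>0$. By property 3, the children of the root alone give $b_t\ge c\delta D^2$ for $n<t\le2n$. Lemma B.1 gives

$$
b_{t+1}\ge\sum_{j<n}a_jb_{t-j}\qquad(t\ge2n).
$$

By induction,

$$
b_t\ge c\delta D^2R^{t/n-2}\qquad(t>n).\tag{11}
$$

**Growth of the outputs.** For the child solution, set $y=x-e$ and $z=x-\lambda e$. At time $0$,

$$
[x]_1=1,\qquad[z]_1=\bar\lambda>0,\qquad[y]_1=0,\qquad[\dot y]_1=-\bar\lambda\,\partial_1\Phi(\mathbf a)<0 .
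$$

So there is $\tau_2>0$ such that $|[x]_1|$, $|[y]_1|$ and $\int_0^\tau[z]_1$ are at least $c$ for $\tau\in[\tau_2,2\tau_2]$.

Consider a particle of amplitude $r>0$ whose age at time $T$ lies in $[\tau_2/\epsilon,2\tau_2/\epsilon]$. For small $\delta$, it contributes at least $cr^2$ to each of $\|x_T\|^2$ and $\|y_T\|^2$, and at least $cr^2/(\epsilon T)^2$ to $\|\bar v_T\|^2$. There are at least $c/\delta$ such creation times, and all exceed $n$ when $T\ge C/\delta$. Summing (11) over them, each output satisfies

$$
\|\hat\theta\|^2\ge cD^2R^{T/n}/(\delta T)^2\ge cD^2\exp(c\delta T).
$$

Lemma B.2 transfers this to the true run, with a smaller $c$. Finally, $F(\hat\theta)-F^*\ge\frac{\epsilon\mu}{2\eta}\|\hat\theta\|^2$. ∎

### B.3 Proof of Corollary 4.5

**Lower bounds.** Take the scalar Huber function with curvature $L$ and maximal slope $G=\min\{D/(2\eta T),LD/2\}$, and let $x_0=D$. Then $y_t\ge D/2$ for $t\le T$. Both $x_t$ and $v_t$ are convex combinations of $y_0,\dots,y_{t+1}$, so $\bar v_T\ge D/2$. Hence

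$$
F(\bar v_T)-F^*\ge GD/4=\tfrac18\min\{D^2/(\eta T),LD^2\}.
$$

This is $\Omega(LD^2/T)$ for $\eta\le1/L$, and $\Omega(LD^2/(\delta T))$ for $\eta\le C\delta/L$. If $\lambda<\lambda_c(\nu)$ and $C\delta/L\le\eta\le1/L$, Theorem 4.4 gives an error of at least $c\delta LD^2\exp(c\delta T)\ge cLD^2$.

**Upper bounds.** Above the threshold, use Theorem 4.1 with $\eta=1/L$. Below it, we use the argument of Stich & Karimireddy (2020). From $y_t=z_t-\bar\lambda e_t$ and $\langle g_t,z_t-\theta^*\rangle\ge F(z_t)-F^*+\|g_t\|^2/(2L)$,

$$
\|y_{t+1}-\theta^*\|^2\le\|y_t-\theta^*\|^2-2\eta[F(z_t)-F^*]-\Big(\frac\eta L-\eta^2\Big)\|g_t\|^2+2\eta\|g_t\|\|e_t\| .
$$

By (2) and Minkowski's inequality, $\sum_{t<T}\mathbb E\|e_t\|^2\le(2\eta/\epsilon)^2\sum_{t<T}\mathbb E\|g_t\|^2$. For $\eta=\epsilon/(5L)$, the last two terms therefore have a nonpositive expected sum. Since $F(v_t)\le F(z_t)$, we obtain $\mathcal E_T\le5LD^2/(2\epsilon T)$. ∎

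### B.4 Quadratic Objectives (Remark 4.7)

For the scalar function $\Phi(z)=hz^2/2$, the system (9) is linear and stable, and $\frac{d}{d\tau}(hx^2+e^2)=-2(1+\lambda h)e^2$. The child solution therefore has

$$
\nu\int_0^\infty e^2\,d\tau=\frac{\nu(1+h)}{2(1+\lambda h)} .
$$

This exceeds $1$ for some $h$ if and only if $\lambda<\nu/2$. Fix such an $h$, and let $F=(\epsilon/\eta)\Phi$ and $x_0\ne0$. Define $\hat p_j$ as in Section B.2 and put $a_j=\nu^2\delta(1-\delta)\hat p_j^2$. For small $\delta$, there is an $n$ with $R=\sum_{j<n}a_j>1$.

Under any sparsifier, the kicks $\epsilon p_t-\mathcal C_tp_t$ are martingale differences with variances $b_{t+1}=\nu^2\delta(1-\delta)\mathbb Ep_t^2$. By linearity, each kick launches a multiple of the child trajectory. By orthogonality, $b_{t+1}\ge\sum_{j<t}a_jb_{t-j}$. The partial sums $B_t=\sum_{s\le t}b_s$ thus satisfy $B_{t+n}\ge RB_t$, and $B_1>0$. Hence $\mathbb Ep_t^2=\mathbb E(x_t-y_{t+1})^2$ is unbounded. ∎

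## C Proof of the Non-convex Learning Rate (Theorem 4.8)

### C.1 Convergence

Write $g=\nabla F(z_t)$ and $u=\delta p_t/\eta$, and take expectations over $\Pi_t$. We have $z_{t+1}=z_t-\lambda\eta g-\bar\lambda\Pi_tp_t$. Smoothness gives

$$
\mathbb EF(z_{t+1})-F(z_t)\le\eta\Big[-\lambda\|g\|^2-\bar\lambda\langle g,u\rangle+\eta L\|g\|^2+\frac{\eta L\bar\lambda^2}{\delta}\|u\|^2\Big].
$$

From $\mathbb E\|e_{t+1}\|^2=(1-\delta)\|p_t\|^2$ and $e_t=p_t-\eta g$,

$$
\frac\delta{2\eta}\big(\mathbb E\|e_{t+1}\|^2-\|e_t\|^2\big)\le\eta\Big[\langle g,u\rangle-\frac12\|u\|^2\Big].
$$

Add these inequalities and use $\langle g,u\rangle\le\frac23\|g\|^2+\frac38\|u\|^2$. The expected change of $F(z_t)+\frac\delta{2\eta}\|e_t\|^2$ is at most

$$
-\eta\Big(\frac\lambda3-\frac1{16}\Big)\|g\|^2-\eta\Big(\frac18-\frac1{16}\Big)\|u\|^2\le-\frac\eta{10}\|g\|^2 .
$$

Summing over $t$ proves part (1). ∎

### C.2 Blow-up

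Let $\Phi$ be the even function on $\mathbb R$ given, with $s=z/\bar\lambda$, by

$$
\Phi(z)=\begin{cases}(140-8\bar\lambda)(3s^2-2s^3)+8\bar\lambda(s^2-s^3),&0\le z\le\bar\lambda,\\
140-8z,&\bar\lambda\le z\le17,\\
4(18-z)_+^2,&z\ge17 .\end{cases}
$$

It is nonnegative and $(840/\bar\lambda^2)$-smooth, with $\Phi(0)=\Phi'(0)=0$. Put $q=1/\delta$ and $\varrho=4\sqrt{\delta(1-\delta)}$. Use (7) with $\mu=0$, $D=1$ and

$$
\Phi_A(\theta_A)=\varrho^{2|A|}\,\Phi\big([\theta_A]_1/\varrho^{|A|}\big).
$$

Then $F$ is $L$-smooth, $F^*=0$ and $F(x_0)=132\,\delta/\eta$.

Consider the ideal run with distinct indices. Call the root *good*, and call any other particle $A$ good if its amplitude satisfies $|r|\in[\varrho^{|A|},2\varrho^{|A|}]$. After rescaling, and a change of sign if needed, a good particle starts with $z_0\in[\bar\lambda,1]$ and $e_0\in[0,2]$. As long as $z$ stays in $[\bar\lambda,17]$, equation (8) gives at age $j$

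$$
p_j=(1-\delta)^je_0-8\big(1-(1-\delta)^{j+1}\big),\qquad z_{j+1}-z_j=\delta(8\lambda-\bar\lambda p_j)\in[0,8\delta].
$$

So $z_j\in[\bar\lambda,17]$ for all $j\le2q$. For $q\le j<2q$ we have $(1-\delta)^j\le\exp(-1)$, and hence $p_j\in[-8,-4]$. By Lemma B.1, each good particle creates at least $q$ good children within $2q$ iterations.

Consequently, at least $q^k$ good particles with $|A|=k$ are created by time $2qk$. For $2q$ iterations, each contributes $64\varrho^{2k}\delta^2/\eta^2$ to $\|\nabla F(z_t)\|^2$. Also, $q\varrho^2=16(1-\delta)\ge8$. Taking $k=\lfloor\delta T/2\rfloor-1$,

$$
\sum_{t<T}\|\nabla F(z_t)\|^2\ge\frac{128\,\delta}{\eta^2}\,8^k\ge\frac{128}{132}\cdot8^{\delta T/2-2}\cdot\frac{F(x_0)}\eta .
$$

For large $m$, Lemma B.2 transfers this bound to the true run with the loss of a factor at most $2$. This proves part (2). ∎
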